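\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Lmin}{L_{\min}}
\newcommand{\Lmax}{L_{\max}}
\allowdisplaybreaks

\begin{document}

\title{Optimal Complexity of Momentum-based Frank-Wolfe Methods under Asymmetric Smoothness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Frank-Wolfe (FW) step needs only an upper bound $L$ on curvature. The recursive momentum that supplies its gradients is analyzed with a lower bound $-\ell$ as well. This paper determines how the cost of stochastic nonconvex optimization depends on the two bounds when they hold for every sample. Let $\delta$ be the noise level and $\Delta$ the initial suboptimality. For $L\le\ell\le\infty$, the dimension-free number of sample accesses needed to reach a normalized FW-gap $\eps$ is of order $\min\{\sqrt{L\ell}\,\Delta\delta\eps^{-3},\,L\Delta\delta^2\eps^{-4}\}$. A distributed momentum-based FW algorithm attains this bound with linear speedup. The matching lower bound holds for all randomized algorithms, even if they revisit samples, the noise is almost surely bounded, and the diameter of the domain is fixed. Thus one-sided smoothness permits no gain from variance reduction, and two-sided smoothness enters only through a geometric mean. The geometric-mean law is also established for $\ell<L$, and the $\eps^{-4}$ complexity of the stochastic subgradient method is shown to be optimal for weakly convex losses.
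\end{abstract}

\begin{IEEEkeywords}
Distributed Optimization, Frank-Wolfe Algorithms, Variance Reduction, Lower Bounds.
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{M}{any} learning and estimation tasks ask a network of agents to fit one constrained model to separate streams of data. With $n$ agents on a connected undirected graph, the task is
\begin{equation}\label{prob}
\min_{x\in\X}F(x):=\frac1n\sum_{i=1}^nF_i(x),\quad F_i(x)=\E[f_i(x,\xi^i)],
\end{equation}
where $\X\subset\R^p$ is convex and compact. When projections are costly, the FW method replaces them by linear minimizations.

Hou, Zeng, Wang, Sun and Chen \cite{hou} solve \eqref{prob} by combining FW steps with recursive momentum \cite{storm}, which evaluates each sample at two consecutive iterates. They obtain the rates $\mathcal O(k^{-1/2})$ for convex and $\mathcal O(1/\log k)$ for nonconvex objectives. Two notions of smoothness appear in their work. Their definition asks each loss to lie below a quadratic model, which is the condition natural to FW \cite{jaggi,lj}. Their analysis of the momentum uses Lipschitz continuity of the sample gradients, which also requires a quadratic model from below.

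For convex losses the two notions coincide. For nonconvex losses they can be far apart. The soft clustering loss $\frac12\|x\|^2-\tau\log\cosh(\langle\xi,x\rangle/\tau)$, with $\|\xi\|\le1$, has curvature at most $1$, while its curvature can be as low as $1-1/\tau$. The same asymmetry arises in other mixture models and in difference-of-convex programs. This suggests the following question: \textit{which side of smoothness makes variance reduction possible, and what is the optimal complexity when the two sides differ?}

Suppose that every loss has curvature between $-\ell$ and $L$, and put $\Lmin=\min\{L,\ell\}$ and $\Lmax=\max\{L,\ell\}$. We show that the answer is governed by
\begin{equation}\label{N}
N:=\min\Big\{\frac{\sqrt{L\ell}\,\Delta\delta}{\eps^3},\ \frac{\Lmin\Delta\delta^2}{\eps^4}\Big\}.
\end{equation}

\subsection{Related Works}
\textbf{Stochastic FW methods} reach an FW-gap $\eps$ with $\mathcal O(\eps^{-4})$ samples by minibatching \cite{reddi}. The recursive estimators of \cite{spider,storm} improve this to $\mathcal O(\eps^{-3})$ \cite{yurtsever,zhang}. They are analyzed through a Lipschitz constant of the sample gradients, which here is $\Lmax$. Distributed FW methods are studied in \cite{wai,hou}.

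\textbf{Separate curvature bounds} were used for finite sums in \cite{azyuan,natasha}, where products of the two bounds already occur. Our upper bounds borrow from \cite{azyuan} the device of shifting a loss by a quadratic and then applying co-coercivity. With only a lower curvature bound, the stochastic subgradient method needs $\mathcal O(\eps^{-4})$ samples \cite{dd}.

\textbf{Lower bounds} closest to ours are those of Arjevani et al.\ \cite{arjevani}: $\Omega(\eps^{-4})$ under bounded variance and $\Omega(\eps^{-3})$ under mean-square smoothness. Their oracles rely on rare, very large responses and give no almost-sure curvature bound that is uniform in $\eps$. Buzaglo and Kornowski \cite{bk} show that minibatch FW is optimal for the FW-gap among zero-respecting methods with a general stochastic gradient oracle. The $\sqrt B$ lower bounds for sums of $B$ functions in \cite{spider,zhougu} assume smoothness on average. We use the chain and random-rotation arguments of \cite{ws,carmon}, and the idea from \cite{arjevani} of confining the noise to the front of the chain. Table~\ref{tab} summarizes the comparison.

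\begin{table}[t]
\centering
\caption{Complexity of Stochastic Nonconvex Optimization}\label{tab}
\begin{tabular}{c|c|c}
\hline
Reference & Condition on the samples & Bound\\\hline
\cite{reddi} & bounded noise & $\mathcal O(\eps^{-4})$\\
\cite{yurtsever,zhang} & two-sided smoothness & $\mathcal O(\eps^{-3})$\\
\cite{hou} & two-sided smoothness & $2^{\mathcal O(1/\eps)}$\\
\cite{dd} & weak convexity & $\mathcal O(\eps^{-4})$\\
\cite{arjevani,bk} & bounded variance & $\Omega(\eps^{-4})$\\
\cite{arjevani} & mean-square smoothness & $\Omega(\eps^{-3})$\\\hline
This paper & curvature in $[-\ell,L]$ & $\Theta(\sqrt{L\ell}\,\eps^{-3})$\\
This paper & one bound only & $\Theta(\eps^{-4})$\\\hline
\end{tabular}
\end{table}

\subsection{Our contributions}
\begin{enumerate}
\item For $L\le\ell\le\infty$, a distributed momentum-based FW algorithm attains \eqref{N}. In the $\eps^{-3}$ term, the Lipschitz constant $\ell$ is replaced by $\sqrt{L\ell}$.
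\item For every pair $(L,\ell)$, every randomized algorithm needs $\Omega(N)$ sample accesses in high dimension. Hence the algorithm is optimal up to an absolute constant. The nonconvex problem of \cite{hou} has complexity $\Theta(\eps^{-4})$ under the smoothness defined there, and $\Theta(\eps^{-3})$ under the smoothness used in its proofs.
\item For $\ell<L\le\ell\delta^2/\eps^2$, a proximal variant also attains \eqref{N}. For $L=\infty$, the lower bound matches \cite{dd}.
\end{enumerate}

\section{Preliminaries and Algorithm Design}
\subsection{Notation and preliminaries}
Norms are Euclidean, and $(\cdot)_+$ is the entrywise positive part. The letter $C$ and the symbols $\mathcal O,\Omega,\Theta$ involve absolute constants only, except in Table~\ref{tab} and in statements about the exponent of $\eps$. A differentiable function $f$ has \emph{curvature in} $[-\ell,L]$ if, for all $x,y\in\R^p$,
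\[
-\tfrac\ell2\|y-x\|^2\le f(y)-f(x)-\langle\nabla f(x),y-x\rangle\le\tfrac L2\|y-x\|^2 .
\]
Here $L,\ell>0$, and one of them may be infinite.

Let $D$ be the diameter of $\X$. The FW-gap is
\[
g(x)=\max_{x'\in\X}\langle\nabla F(x),x-x'\rangle .
\]
A random point $x\in\X$ is an \emph{$\eps$-solution} if some random $\hat x\in\X$ satisfies
\begin{equation}\label{sol}
\E[g(\hat x)]\le\eps D,\qquad \E\|x-\hat x\|\le\eps/\Lmin .
\end{equation}
Our FW algorithm achieves this with $\hat x=x$. Allowing a nearby point strengthens the lower bound and covers the usual criterion for weakly convex problems.

A \emph{visit} is an access to one sample, either fresh or drawn earlier. During a visit, the value and gradient of its loss may be evaluated at many adaptively chosen points of $\X$. The algorithm of \cite{hou} and ours use at most two evaluations per visit and never return to a sample. In a \emph{round}, each agent makes at most one visit and sends at most one vector to each neighbor.

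\subsection{Algorithm design}
Fix a rooted spanning tree of depth $R$. The method is given in Algorithm~\ref{alg}, with the parameters $\eps_1=\eps/9$ and
\begin{gather}
\gamma=\min\Big\{1,\frac{6\eps_1}{\delta}\sqrt{\frac{\Lmax}{\Lmin}}\Big\},\quad
K=\Big\lceil\frac{4\Lmin\Delta}{\eps_1^2}\Big\rceil,\nonumber\\
\beta_0=\Big\lceil\frac{\delta^2}{n\eps_1^2}\Big\rceil,\quad
\beta=\Big\lceil\frac{\gamma\delta^2}{n\eps_1^2}\Big\rceil,\quad
\eta=\frac{\eps_1}{LD}.\label{par}
\end{gather}

\begin{algorithm}[t]
\caption{Momentum-based FW with Exact Averaging}\label{alg}
\begin{algorithmic}[1]
\REQUIRE a common point $x_1\in\X$.
\FOR{$k=1,\dots,K$}
\STATE \textit{Momentum update:} if $k=1$, agent $i$ lets $y^i_1$ be the mean of $\beta_0$ sample gradients at $x_1$. Otherwise it forms the mean $\hat f^i_k$ of $\beta$ fresh losses and sets
\[
y_k^i=\nabla\hat f_k^i(x_k)+(1-\gamma)\big(y_{k-1}^i-\nabla\hat f^i_k(x_{k-1})\big).
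\]
\STATE \textit{Averaging:} partial sums are passed up the tree, and the root obtains $p_k=\frac1n\sum_iy^i_k$.
\STATE \textit{FW step:} the root finds $\theta_k\in\arg\min_{\theta\in\X}\langle p_k,\theta\rangle$ and broadcasts $x_{k+1}=x_k+\eta(\theta_k-x_k)$.
\ENDFOR
\STATE \textbf{return} $x_k$ for a uniformly random $k\in\{1,\dots,K\}$.
\end{algorithmic}
\end{algorithm}

\textit{Momentum update:} The recursion is that of \cite{storm,hou}. What changes is its tuning, which depends on the ratio of the two curvature bounds.

\textit{Averaging:} Without a lower curvature bound, an arbitrarily small disagreement between agents can change their gradients by a constant. We therefore aggregate along a tree, as in \cite{tr}, instead of using gossip.

\textit{FW step:} The step size depends on $L$ and not on $\ell$. Negative curvature makes a step decrease $F$ by more than its quadratic model predicts. This surplus pays for the noise that the same curvature injects into the momentum.

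\begin{remark}
For $\ell<L$ and $n=1$ we use a \emph{proximal variant}, in which the FW step is replaced by one stage of the method of \cite{xz}. Put $h_k(x,\xi)=f_1(x,\xi)+\ell\|x-x_k\|^2$, $\tau=1/(120L)$ and $I=\lceil400L/\ell\rceil$. Starting from $\tilde x_0=x_k$, with fresh samples $\xi_t$, compute
\begin{align*}
d_t&=p_k+\nabla h_k(\tilde x_t,\xi_t)-\nabla h_k(x_k,\xi_t),\\
\tilde x_{t+1}&=\mathrm{proj}_\X(\tilde x_t-\tau d_t),\qquad 0\le t<I,
\end{align*}
and let $x_{k+1}$ be the mean of $\tilde x_1,\dots,\tilde x_I$.
\end{remark}

\section{Main Results}
We first state the assumptions, then the upper bounds, and finally the lower bound.

\subsection{Assumptions and facts}
\begin{assumption}[Domain]\label{a1}
$\X$ is convex and compact with diameter $D$, and $F(x_1)-\min_\X F\le\Delta$.
\end{assumption}
\begin{assumption}[Curvature]\label{a2}
Every $f_i(\cdot,\xi^i)$ has curvature in $[-\ell,L]$.
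\end{assumption}
\begin{assumption}[Noise]\label{a3}
For $x\in\X$, $\nabla f_i(x,\xi^i)$ has mean $\nabla F_i(x)$ and variance at most $\delta^2$, where $\delta>0$.
\end{assumption}

\textbf{Fact 1} \cite[Thm.~2.1.5]{nesterov}. If $h$ has curvature in $[0,M]$, then
\[
\|\nabla h(y)-\nabla h(x)\|^2\le2M\big[h(y)-h(x)-\langle\nabla h(x),y-x\rangle\big].
\]

\textbf{Fact 2} \cite[Lemma~2.2]{ball}. If $u$ is uniform on the unit sphere of a subspace of dimension $p'$, then for fixed $x$ and $s>0$,
\[
\mathbb P\{|\langle u,x\rangle|\ge s\}\le2\exp\big(-p's^2/(2\|x\|^2)\big).
\]

\subsection{Upper bounds}
Let $e_k=p_k-\nabla F(x_k)$. Let $V_k$ be the mean over $i$ of the variance, with respect to a fresh $\xi^i$, of $\nabla f_i(x_{k+1},\xi^i)-\nabla f_i(x_k,\xi^i)$. For a random sequence $Z_k$, write $\overline Z=\frac1K\sum_{k=1}^K\E[Z_k]$.

\begin{lemma}\label{l1}
Under Assumption \ref{a3}, Algorithm~\ref{alg} and its proximal variant satisfy
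\[
\overline{\|e\|^2}\le3\eps_1^2+\frac{\Lmin}{18\Lmax}\overline V .
\]
\end{lemma}
See Appendix~\ref{pl1}. Both upper bounds follow by charging $V_k$ to the decrease of $F$.

\begin{theorem}\label{t1}
Let Assumptions \ref{a1}--\ref{a3} hold with $L\le\ell\le\infty$, and let $\eps\le LD$. The output $x$ of Algorithm~\ref{alg} satisfies $\E[g(x)]\le\eps D$. The algorithm uses $K=\mathcal O(1+L\Delta/\eps^2)$ linear minimizations, $\mathcal O(N+\delta^2/\eps^2+nK)$ visits in total, and
\[
\mathcal O\Big(\frac{N+\delta^2/\eps^2}{n}+(R+1)K\Big)
\]
rounds.
\end{theorem}

\begin{theorem}\label{t2}
Let Assumptions \ref{a1}--\ref{a3} hold with $n=1$ and $\ell<L\le\ell\delta^2/\eps^2$. The proximal variant returns an $\eps$-solution after $\mathcal O(N+\delta^2/\eps^2)$ visits.
\end{theorem}
Appendices~\ref{pt1} and \ref{pt2} contain the proofs.

\subsection{Lower bound}
The hard instance has $T$ levels. Level $j$ consists of a register $c_j$ and $B$ keys $w_{j1},\dots,w_{jB}$. The sample $\xi\in\{1,\dots,B\}$ pushes only key $\xi$ of the active level. Once many keys have moved, the register is pushed, and a set register activates the next level.

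Two features are essential. First, a key is activated by shifting the bend of a concave function (convex if $\ell<L$), so all large curvature has one sign. Second, later registers carry larger rewards and all registers share one radial penalty. This lets a long chain fit in a ball of fixed diameter.

Fix integers $T\ge1$ and $B\ge3$, a number $\kappa\ge12$, and a sign $\sigma$. Put $m=\max\{16,T/\kappa\}$, $\nu=10^4/m$ and $\lambda_j=\nu j$ for $0\le j\le T$. Let $b(s)$ equal $0$ for $s\le1$, $\sin^2(\pi(s-1)/2)$ on $[1,2]$, and $1$ for $s\ge2$. Define
\begin{gather*}
\alpha(s)=b(3s),\qquad\phi(s)=b(\tfrac32+\tfrac s9),\\
\mu(s)=2\cdot10^4\kappa\,b(s/m),\\
\Psi(y)=\max\{\langle y,v\rangle-\tfrac12\|v\|^2:\ v\in\R^T_+,\ \|v\|\le2\}.
\end{gather*}
Note that $\alpha=0$ on $(-\infty,\frac13]$ and $\alpha=1$ on $[\frac23,\infty)$. For $z=(c,w)\in\R^T\times\R^{T\times B}$ and $1\le j\le T$, set
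\begin{gather*}
t_j=\mathrm{sgn}(c_j)(|c_j|-T^{-1/2})_+,\quad b_j=b(t_j),\quad b_0=1,\\
S_j=\sum_{i\ge j}b_i,\qquad a_j=\alpha(b_{j-1})\big(1-\alpha(S_j)\big),\\
u_{j\xi}=\sqrt B\,w_{j\xi},\qquad o_{j\xi}=(|u_{j\xi}|-2)_+,\\
q_j=\frac1B\sum_{\xi}b(u_{j\xi}),\qquad G_j=2a_j-1 .
\end{gather*}
Write $u^\xi=(u_{j\xi})_j$ and $o^\xi=(o_{j\xi})_j$. The losses are $\Phi_\xi=H+W_\xi$, where
\begin{align}
H&=\frac12\int_0^{\|t\|^2}\!\mu(s)\,ds-\frac12\sum_j\lambda_j(t_j)_+^2\nonumber\\
&\quad+\frac12\sum_j(-1-t_j)_+^2+\frac1{2B}\sum_{j,\xi}o_{j\xi}^2\nonumber\\
&\quad-131\sum_jb_j-\sum_ja_j\alpha(q_j)\phi(c_j),\label{H}\\
W_\xi&=\sigma\kappa\big[\Psi(G-\sigma u^\xi/\kappa)-\Psi(G)\big].\label{W}
\end{align}
Their mean is $\Phi=\frac1B\sum_\xi\Phi_\xi$. The first lemma records their regularity.

\begin{lemma}\label{l2}
There is an absolute constant $C_0\ge1$ such that:

(a) $\Phi(0)-\inf\Phi\le C_0T$;

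(b) $\|\nabla\Phi_\xi-\nabla\Phi\|\le C_0(\sqrt B+\kappa)$ everywhere;

(c) $\sigma\Phi_\xi$ has curvature in $[-C_0\kappa,\,C_0(\kappa+B/\kappa)]$, and $\Phi$ has curvature in $[-C_0\kappa,C_0\kappa]$.
\end{lemma}

The second excludes stationary points, including those on the boundary of a large ball, until the last register has moved.

\begin{lemma}\label{l3}
If $t_T\le1$, then $\|\nabla\Phi(z)\|>1/25$ and
\[
-\langle\nabla\Phi(z),z\rangle\le300\sqrt m\,\|\nabla\Phi(z)\| .
\]
\end{lemma}

The third limits what a visit reveals. Given a level $j\le T$ and a set $A\subset\{1,\dots,B\}$, call the following coordinates \emph{hidden}: the registers $c_i$ with $i\ge j$, all keys of levels $i>j$, and the keys $w_{j\xi}$ with $\xi\notin A$.

\begin{lemma}\label{l4}
Let $|A|\le B/3$ and $\xi\in A$. On the open set where every hidden coordinate has absolute value below $(T+B)^{-1/2}$, the function $\Phi_\xi$ does not depend on the hidden coordinates.
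\end{lemma}

These lemmas are proved in Appendices~\ref{pl2}--\ref{pl4}. To state the lower bound, introduce the length
\[
\rho=\max\{\eps/\Lmin,\ \delta/\sqrt{L\ell}\},
\]
so that $N=\Delta\delta^2/(\eps^3\rho)$.

\begin{theorem}\label{t3}
There is an absolute constant $C_1\ge1$ with the following property. Let $L,\ell\in(0,\infty]$, not both infinite, and suppose
\begin{equation}\label{reg}
\delta\ge C_1\eps,\quad\Delta\ge C_1\eps\rho,\quad D\ge C_1\big(\rho+\sqrt{\Delta/\Lmin}\big).
\end{equation}
Let $Q\ge2$, and let $p$ exceed a fixed polynomial in $N$, $D/\rho$ and $\log Q$. Let $\X\subset\R^p$ be the ball of diameter $D$ centered at $x_1=0$. For every randomized algorithm that makes at most $N/C_1$ visits and at most $Q$ evaluations, there is an instance satisfying Assumptions \ref{a1}--\ref{a3} on which its output is not an $\eps$-solution.

In this instance all agents have the same distribution, $\|\nabla f_i(x,\xi)-\nabla F(x)\|\le\delta$ for all $x$ and $\xi$, and $\nabla F$ is $\Lmin$-Lipschitz.
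\end{theorem}
The proof is in Appendix~\ref{pt3}. Communication and projections are free in this theorem. For fixed $L,\ell,\delta,\Delta$ and a large enough fixed $D$, condition \eqref{reg} holds for all small $\eps$. It implies $\delta^2/\eps^2\le N$ and $\eps^2\le\Lmin\Delta$, so the three theorems combine as follows.

\begin{corollary}
Assume \eqref{reg}. If $L\le\ell\delta^2/\eps^2$, the optimal dimension-free number of visits for one agent is $\Theta(N)$. If $L\le\ell$ and $n(R+1)\le N\eps^2/(L\Delta)$, the optimal number of rounds for $n$ agents is $\Theta(N/n)$.
\end{corollary}

\begin{remark}
Variance reduction stops helping when $\ell/L$ reaches the order of $\delta^2/\eps^2$. A variance recursion of the form of \cite[Lemma~3(a)]{hou}, valid for all step sizes, would give complexity $\mathcal O(\eps^{-3})$. By Theorem~\ref{t3}, no such recursion follows from one-sided smoothness alone.
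\end{remark}

\begin{remark}
For $\ell$-weakly convex losses with gradients bounded by $M$, the stochastic subgradient method makes the gradient of the Moreau envelope at most $\eps$ with $\mathcal O(\ell\Delta M^2/\eps^4)$ samples \cite{dd}. This gives \eqref{sol}, with $\hat x$ the proximal point. Take $L=\infty$, $\ell\Delta\le\delta^2$ and the smallest $D$ allowed by \eqref{reg}. The hard instance has $\|\nabla F(0)\|=\mathcal O(\eps)$, and hence $M=\mathcal O(\delta+\ell D)=\mathcal O(\delta)$ on $\X$. So the bound of \cite{dd} is optimal, even among methods that evaluate each sampled loss many times.
\end{remark}

\begin{remark}
The hard instance is a sum of $B=\Theta(\delta^2/\eps^2)$ functions, and the proof lets the algorithm choose which one to visit. For $L=\ell$ it gives $\Omega(\sqrt B\,L\Delta/\eps^2)$ under \eqref{reg}, with each summand $L$-smooth rather than smooth on average.
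\end{remark}

\section{Conclusions}
Variance reduction needs both curvature bounds, and its cost depends on them through $\sqrt{L\ell}$. A suitably tuned momentum-based FW method is optimal over the whole range from Lipschitz gradients to one-sided smoothness.

Several questions remain open. The lower bound is high-dimensional and counts visits, so it does not determine how many distinct samples are needed when revisits are free. The algorithms need the problem constants, and the variant for $\ell<L$ uses projections. It would also be useful to replace exact averaging by gossip.

\appendices
\section{Proof of Lemma~\ref{l1}}\label{pl1}
We have $\E\|e_1\|^2\le\delta^2/(n\beta_0)\le\eps_1^2$. For $k\ge2$, the vector $e_k-(1-\gamma)e_{k-1}$ is a mean of $n\beta$ terms that are independent and centered given the past. Each is the centered version of
\[
\gamma\nabla f_i(x_k,\xi)+(1-\gamma)\big(\nabla f_i(x_k,\xi)-\nabla f_i(x_{k-1},\xi)\big).
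\]
Therefore
\[
\E\|e_k\|^2\le(1-\gamma)\E\|e_{k-1}\|^2+\frac{2\gamma^2\delta^2+2(1-\gamma)^2\E V_{k-1}}{n\beta}.
\]
Unrolling and averaging over $k$ gives
\[
\overline{\|e\|^2}\le\eps_1^2+\frac{2\gamma\delta^2}{n\beta}+\frac{2(1-\gamma)^2}{\gamma n\beta}\overline V .
\]
By \eqref{par}, the second term is at most $2\eps_1^2$. The third vanishes if $\gamma=1$. Otherwise $\gamma n\beta\ge\gamma^2\delta^2/\eps_1^2=36\Lmax/\Lmin$. \hfill$\square$

\section{Proof of Theorem~\ref{t1}}\label{pt1}
Put $s_k=x_{k+1}-x_k$ and define the surplus
\[
r_k=F(x_k)+\langle\nabla F(x_k),s_k\rangle+\tfrac L2\|s_k\|^2-F(x_{k+1})\ge0 .
\]
Suppose $\ell<\infty$. The function $h=\frac L2\|\cdot\|^2-f_i(\cdot,\xi)$ has curvature in $[0,2\ell]$. The gradient increments of $h$ and of $f_i(\cdot,\xi)$ have the same variance, because their sum is $Ls_k$. Apply Fact~1 to $h$ with $(x,y)=(x_k,x_{k+1})$, and average over $\xi$ and $i$. The bracket averages to $r_k$, so $V_k\le4\ell r_k$. Lemma~\ref{l1} then gives
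\begin{equation}\label{er}
\overline{\|e\|^2}\le3\eps_1^2+L\bar r .
\end{equation}
For $\ell=\infty$, \eqref{er} is immediate from Lemma~\ref{l1}.

The choice of $\theta_k$ implies $\langle\nabla F(x_k),\theta_k-x_k\rangle\le-g(x_k)+D\|e_k\|$. Since $\eta D=\eps_1/L$,
\begin{align*}
\eta g(x_k)+r_k&\le F(x_k)-F(x_{k+1})+\frac{\eps_1\|e_k\|}{L}+\frac{\eps_1^2}{2L}\\
&\le F(x_k)-F(x_{k+1})+\frac{\eps_1^2}L+\frac{\|e_k\|^2}{2L}.
\end{align*}
Average over $k$, and use \eqref{er} and $\Delta/K\le\eps_1^2/(4L)$. This yields $\eta\bar g+\bar r\le3\eps_1^2/L+\bar r/2$. Hence $\bar g\le3\eps_1D\le\eps D$.

Each agent makes at most $\beta_0+K\beta$ visits, and $K\gamma\delta^2/\eps_1^2=\mathcal O(N+\delta^2/\eps^2)$. Each iteration needs $2R$ further rounds for communication. \hfill$\square$

\section{Proof of Theorem~\ref{t2}}\label{pt2}
Condition on the history up to $p_k$, and define
\[
\psi(x)=F(x)+\langle e_k,x-x_k\rangle+\ell\|x-x_k\|^2 .
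\]
This function is $\ell$-strongly convex with curvature at most $3L$. Let $\hat x_k$ minimize it over $\X$, and put $\Gamma(x)=\psi(x)-\psi(\hat x_k)$ and $\Gamma_k=\Gamma(x_k)$. Then $\|x_k-\hat x_k\|^2\le2\Gamma_k/\ell$.

Fact~1 and the optimality of $\hat x_k$ give $\E_\xi\|\nabla h_k(x,\xi)-\nabla h_k(\hat x_k,\xi)\|^2\le6L\Gamma(x)$ for $x\in\X$. Consequently
\begin{equation}\label{var}
\E_\xi\|\nabla h_k(x,\xi)-\nabla h_k(x_k,\xi)\|^2\le12L(\Gamma(x)+\Gamma_k).
\end{equation}
The error $\zeta_t=\nabla\psi(\tilde x_t)-d_t$ is conditionally centered, and its second moment is bounded by \eqref{var} at $x=\tilde x_t$. Smoothness, convexity and the projection inequality give
\begin{align*}
\Gamma(\tilde x_{t+1})&\le\frac{\|\tilde x_t-\hat x_k\|^2-\|\tilde x_{t+1}-\hat x_k\|^2}{2\tau}\\
&\quad-\frac{\|\tilde x_{t+1}-\tilde x_t\|^2}{4\tau}+\langle\zeta_t,\tilde x_{t+1}-\hat x_k\rangle .
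\end{align*}
The second line has expectation at most $\tau\E\|\zeta_t\|^2\le0.1(\E\Gamma(\tilde x_t)+\Gamma_k)$. Summing over $t$,
\[
0.9\sum_{t=1}^I\E\Gamma(\tilde x_t)\le\Big(\frac{120L}\ell+\frac{I+1}{10}\Big)\Gamma_k\le0.45\,I\,\Gamma_k .
\]
By convexity, $\E\Gamma(x_{k+1})\le\Gamma_k/2$. Then \eqref{var} gives $\E V_k\le18L\Gamma_k$, and Lemma~\ref{l1} gives $\overline{\|e\|^2}\le3\eps_1^2+\ell\overline\Gamma$.

Since $\psi\ge F-\|e_k\|^2/(4\ell)$ and $\psi(x_k)=F(x_k)$,
\[
\E F(x_{k+1})\le F(x_k)-\Gamma_k/2+\|e_k\|^2/(4\ell).
\]
Averaging yields $\overline\Gamma\le4\Delta/K+3\eps_1^2/\ell\le4\eps_1^2/\ell$. Thus $\overline{\|e\|^2}\le7\eps_1^2$ and $\overline{\|x-\hat x\|^2}\le8\eps_1^2/\ell^2$. The optimality of $\hat x_k$ implies
\[
g(\hat x_k)\le D\big(\|e_k\|+2\ell\|x_k-\hat x_k\|\big).
\]
As $\sqrt7+2\sqrt8<9$, condition \eqref{sol} follows. Finally, $L/\ell\le\delta^2/\eps^2$ implies $I=\mathcal O(\gamma\delta^2/\eps_1^2)$, which gives the number of visits. \hfill$\square$

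\section{Proof of Lemma~\ref{l2}}\label{pl2}
Every term in \eqref{H} and \eqref{W} has a locally Lipschitz gradient. Curvature bounds therefore follow from bounds on second derivatives almost everywhere along lines. Dots denote derivatives along a line traversed at unit speed. We use $b'=\pi\sqrt{b(1-b)}\le\pi/2$ throughout.

\textit{The gates.} At most two of the $a_j$ are nonzero. Indeed, if $j_1<j_2<j_3$ and $a_{j_2},a_{j_3}>0$, then $S_{j_1}\ge b_{j_2-1}+b_{j_3-1}>2/3$, so $a_{j_1}=0$.

Where $a_j=0$, its gradient vanishes because $a_j\ge0$, and so $\ddot a_j=0$ almost everywhere on that set. Where $a_j>0$, we have $S_j<1$, hence $|\dot S_j|\le\pi\sqrt{S_j}\le\pi$ and $|\ddot S_j|\le C$. Using $\alpha'\le3\pi/2$, we obtain
\begin{equation}\label{gate}
\sum_j(|\dot a_j|+|\ddot a_j|)\le C,\qquad\sum_i\Big|\frac{\partial a_i}{\partial c_j}\Big|\le10\,b'(t_j).
\end{equation}

\textit{The function $\Psi$.} It is convex and $2$-Lipschitz, and $\Psi(y)=\Psi(y_+)$. Its gradient is the projection of $y_+$ onto the ball of radius $2$, so it is $1$-Lipschitz. Since $\|G_+\|\le\sqrt2$, we have $\nabla\Psi(G)=G_+$. Put
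\[
v^\xi=\nabla\Psi(G-\sigma u^\xi/\kappa),\qquad v^\xi\ge0,\quad\|v^\xi\|\le2 .
\]
Entry $j$ of $(G-\sigma u^\xi/\kappa)_+-G_+$ is at most $(2+o_{j\xi})/\kappa$ in absolute value. If $a_j=0$, then $G_j=-1$ and the entry is at most $o_{j\xi}/\kappa$. Hence
\begin{equation}\label{vG}
\|v^\xi-G_+\|\le\|(G-\sigma u^\xi/\kappa)_+-G_+\|\le\frac{3+\|o^\xi\|}\kappa .
\end{equation}

(a) We have $\Phi(0)=0$. Since $\mu(s)\ge\lambda_T$ for $s\ge2m$, the first line of \eqref{H} is at least $-\lambda_Tm=-10^4T$. The third line is at least $-131T-2$. By \eqref{vG}, $|W_\xi|\le6+2\|o^\xi\|$, so $W_\xi+\frac12\|o^\xi\|^2\ge-8$.

(b) The gradient of $W_\xi$ with respect to $w$ has norm $\sqrt B\|v^\xi\|\le2\sqrt B$. With respect to $c$ it has norm at most $C\kappa$, by \eqref{gate}. The term $H$ is common to all samples.

(c) We have $|\dot q_j|+|\ddot q_j|\le C$ and $\lambda_T\le10^4\kappa$. Also $\mu\le C\kappa$, while $\mu'\le C\kappa/m$ is supported on $[m,2m]$. Together with \eqref{gate}, these bounds give $|\ddot H|\le C\kappa$.

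For $y=G-\sigma u^\xi/\kappa$,
\[
\frac{d^2}{ds^2}\Psi(y)=\langle\dot v^\xi,\dot y\rangle+\langle v^\xi,\ddot G\rangle .
\]
The second term is bounded by $C$ in absolute value. The first lies in $[0,\|\dot y\|^2]$, and $\|\dot y\|^2\le C+2B\kappa^{-2}\sum_j\dot w_{j\xi}^2$. In the same way, $\Psi(G)$ has second derivative bounded by $C$. Therefore
\[
-C\kappa\le\sigma\ddot W_\xi\le C\kappa+\frac{2B}\kappa\sum_j\dot w_{j\xi}^2 .
\]
This proves the claim for $\Phi_\xi$. Averaging over $\xi$ proves it for $\Phi$. \hfill$\square$

\section{Proof of Lemma~\ref{l3}}\label{pl3}
Write $\mu$ for $\mu(\|t\|^2)$, and put $\tilde v=\frac1B\sum_\xi v^\xi$. Define the forces $P_j=-\partial\Phi/\partial c_j$ and $P_{j\xi}=-B\,\partial\Phi/\partial u_{j\xi}$. Then
\[
\|\nabla\Phi\|^2=\sum_jP_j^2+\frac1B\sum_{j,\xi}P_{j\xi}^2 .
\]
Differentiation gives
\begin{align}
P_{j\xi}&=v^\xi_j+a_j\alpha'(q_j)\phi(c_j)b'(u_{j\xi})-\mathrm{sgn}(u_{j\xi})\,o_{j\xi},\label{Pk}\\
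P_j&=\lambda_j(t_j)_+-\mu t_j+(-1-t_j)_++h_j,\label{Pc}\\
h_j&=131\,b'(t_j)+a_j\alpha(q_j)\phi'(c_j)+\sum_i\frac{\partial a_i}{\partial c_j}\,\omega_i,\nonumber
\end{align}
where $\omega_i=\alpha(q_i)\phi(c_i)-2\sigma\kappa(\tilde v_i-(G_i)_+)$. Steps 1--3 assume $\|\nabla\Phi\|\le1/25$ and reach a contradiction.

\textit{Step 1: the terms $h_j$ are nonnegative.} If $o_{j\xi}>0$, then $b'(u_{j\xi})=0$, so \eqref{Pk} gives $o_{j\xi}\le|P_{j\xi}|+v^\xi_j$. The root mean square of $\|o^\xi\|$ over $\xi$ is therefore at most $3$. By \eqref{vG},
\begin{equation}\label{rms}
\Big(\frac1B\sum_\xi\|v^\xi-G_+\|^2\Big)^{1/2}\le\frac6\kappa\le\frac12 .
\end{equation}
Hence $|\omega_i|\le13$, and \eqref{gate} yields
\begin{equation}\label{hb}
b'(t_j)+a_j\alpha(q_j)\phi'(c_j)\le h_j\le411 .
\end{equation}
Moreover $h_j=0$ when $t_j\ge2$, since then $b'(t_j)=a_j=0$.

\textit{Step 2: the radial penalty is weak at the front.} Let $J\ge0$ be the last index with $b_J\ge2/3$. Since $t_T\le1$, we have $J<T$. Put $d_j=\mu-\lambda_j$. We claim that
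\begin{equation}\label{dJ}
d_J\le m^{-1/2}.
\end{equation}
Suppose not. Then $\mu>m^{-1/2}$, which forces $\|t\|^2>m$.

If $t_j<0$, then $P_j\ge\mu|t_j|$. If $t_j\ge2$, then $j\le J$ and $|P_j|=d_jt_j\ge d_Jt_j$. In both cases $t_j^2\le mP_j^2$, so these indices contribute at most $m/625$ to $\|t\|^2$.

If $0<t_j<2$, then \eqref{Pc} and \eqref{hb} give $|d_j|t_j\le412$. The $d_j$ form an arithmetic progression with spacing $\nu$, so these indices contribute at most
\[
8+\frac2\nu\int_0^\infty\!\min\{4,412^2/s^2\}\,ds=8+\frac{3296}\nu\le0.83\,m .
\]
Thus $\|t\|^2<m$, a contradiction. This proves \eqref{dJ}.

\textit{Step 3: the front is pushed.} For $j>J$ we have $t_j<2$, so $\lambda_j(t_j)_+-\mu t_j\ge-2(d_j)_+$. By \eqref{dJ},
\[
\sum_{j>J}(d_j)_+^2\le\frac{m^{-3/2}}{3\nu}\le10^{-5}.
\]
The numbers $\chi_j=(-1-t_j)_++h_j$ satisfy $0\le\chi_j\le P_j+2(d_j)_+$ for $j>J$. Hence
\begin{equation}\label{chi}
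\sum_{j>J}\chi_j^2\le(2/25)^2 .
\end{equation}
For $j>J$, \eqref{hb} gives $\chi_j^2\ge\pi^2b_j(1-b_j)\ge3b_j$. So $S_{J+1}<1/3$, and $a_{J+1}=G_{J+1}=1$.

Now fix $j=J+1$. By \eqref{chi}, $t_j>-2$. Hence $|c_j|\le3$ and $\phi'(c_j)\ge\pi/36>2/25$. Comparing \eqref{hb} with \eqref{chi} shows that $\alpha(q_j)<1$, that is, $q_j<2/3$. More than $B/3$ indices $\xi$ therefore have $u_{j\xi}<2$. For these, \eqref{Pk} gives $P_{j\xi}\ge v_j^\xi$. By \eqref{rms},
\[
\|\nabla\Phi\|\ge\sqrt{1/3}-1/2>1/25 .
\]
This contradiction proves the first assertion.

\textit{Step 4: the radial component.} At any point,
\[
-\langle\nabla\Phi,z\rangle=\sum_jP_jc_j+\frac1B\sum_{j,\xi}P_{j\xi}u_{j\xi}.
\]
Since $\|c-t\|\le1$, the first sum is at most $\|\nabla\Phi\|+\sum_jP_jt_j$. If $\|t\|^2\le2m$, then $\sum_jP_jt_j\le\sqrt{2m}\,\|\nabla\Phi\|$.

If $\|t\|^2>2m$, then $\mu-\lambda_T\ge10^4\kappa$. We always have $|\omega_i|\le1+4\kappa$ and $0\le b'(s)s\le\pi s^2/2$. Also $a_j>0$ implies $t_j<2$. Hence
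\[
\sum_jh_jt_j\le\frac\pi2(141+40\kappa)\|t\|^2+1\le10^4\kappa\|t\|^2,
\]
and \eqref{Pc} gives $\sum_jP_jt_j\le0$.

In the second sum, the middle term of \eqref{Pk} contributes at most $3\pi^2<30$. If $v_j^\xi>0$, then either $a_j>0$ or $|u_{j\xi}|>\kappa$, and the latter implies $|u_{j\xi}|\le2o_{j\xi}$. For each $\xi$, the other two terms of \eqref{Pk} thus contribute at most
\[
2(3+2\|o^\xi\|)-\|o^\xi\|^2\le10 .
\]
Altogether, $-\langle\nabla\Phi,z\rangle\le(\sqrt{2m}+1)\|\nabla\Phi\|+40$. The second assertion follows from $\|\nabla\Phi\|>1/25$ and $m\ge16$. \hfill$\square$

\section{Proof of Lemma~\ref{l4}}\label{pl4}
On the stated set, $t_i=b_i=0$ for $i\ge j$. So the vector $a$ does not depend on the hidden coordinates, and $a_i=0$ for $i>j$. Hidden keys have $|u_{i\xi'}|<1$, so $b(u_{i\xi'})=o_{i\xi'}=0$. It follows that $q_j\le|A|/B\le1/3$, and the terms $a_i\alpha(q_i)\phi(c_i)$ with $i\ge j$ vanish. This settles $H$.

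Because $\xi\in A$, the only hidden keys in $W_\xi$ are $w_{i\xi}$ with $i>j$. For these, $G_i-\sigma u_{i\xi}/\kappa<0$, and $\Psi$ depends only on the positive part of its argument. \hfill$\square$

\section{Proof of Theorem~\ref{t3}}\label{pt3}
\textit{Scaling.} Let $\sigma=-1$ if $L\le\ell$, and $\sigma=1$ otherwise. Put $\eps_0=400\eps$ and
\begin{gather*}
B=\Big\lfloor\Big(\frac\delta{13C_0\eps_0}\Big)^2\Big\rfloor,\quad\kappa=12\max\Big\{1,\sqrt{\frac{B\Lmin}{\Lmax}}\Big\},\\
\rho_0=\frac{2C_0\kappa\eps_0}{\Lmin},\qquad T=\Big\lfloor\frac\Delta{C_0\eps_0\rho_0}\Big\rfloor .
\end{gather*}
For $C_1$ large, \eqref{reg} gives $B\ge3$, $\rho_0=\Theta(\rho)$, $T\ge1$ and $T\lfloor B/3\rfloor>N/C_1$. Since $\rho_0^2T/\kappa\le2\Delta/\Lmin$, it also gives $D\ge1200\rho_0\sqrt m$.

Let $U$ be a $p\times T(B+1)$ matrix with orthonormal columns. Give every agent the loss
\[
f(x,\xi)=\eps_0\rho_0\,\Phi_\xi(U^{\mathrm T}x/\rho_0),
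\]
with $\xi$ uniform on $\{1,\dots,B\}$. By Lemma~\ref{l2}(a), $F(0)-\inf F\le\Delta$. By Lemma~\ref{l2}(b) and $\kappa\le12\sqrt B$, the noise never exceeds $\delta$. By Lemma~\ref{l2}(c) and $B/\kappa^2\le\Lmax/\Lmin$, the function $\sigma f$ has curvature in $[-\Lmin,\Lmax]$, and $F$ has curvature in $[-\Lmin,\Lmin]$. All the stated properties of the instance follow.

On the ball, $g(x)=\langle\nabla F(x),x\rangle+\frac D2\|\nabla F(x)\|$. Whenever $U^{\mathrm T}x/\rho_0$ has $t_T\le1$, Lemma~\ref{l3} therefore gives
\begin{equation}\label{big}
g(x)\ge\frac{\eps_0}{25}\Big(\frac D2-300\rho_0\sqrt m\Big)\ge4\eps D .
\end{equation}

\textit{Information.} Draw $U$ uniformly at random, and order the visits of all agents in one sequence. The algorithm may see, or even choose, the index $\xi$ of each visit.

Maintain a pair $(j,A)$, initially $(1,\emptyset)$. At the start of a visit to $\xi$, add $\xi$ to $A$. If now $|A|>B/3$, replace $(j,A)$ by $(j+1,\{\xi\})$. During every visit, $\xi\in A$ and $|A|\le B/3$. The set of hidden coordinates only shrinks. Each increase of $j$ takes at least $\lfloor B/3\rfloor$ visits, so $j\le T$ throughout, and $c_T$ stays hidden.

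Consider a modified run, in which evaluations are answered with the function obtained by setting the currently hidden coordinates of $U^{\mathrm T}x/\rho_0$ to zero. Its history depends on $U$ only through the columns that are no longer hidden. Which columns are released next is determined by this history and by independent randomness. By induction, given the history and the released columns, each hidden column is uniform on the unit sphere of their orthogonal complement.

Apply Fact~2 to each evaluation point and to the output. The probability that one of them has a currently hidden coordinate of absolute value at least $(T+B)^{-1/2}$ is at most
\[
2(Q+1)T(B+1)\exp\Big(-\frac{2(p-T(B+1))\rho_0^2}{D^2(T+B)}\Big).
\]
Since $TB=\mathcal O(N)$, this is at most $1/4$ for $p$ as in the theorem. Outside this event, Lemma~\ref{l4} shows by induction that the true and modified runs receive the same answers.

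Hence there is a fixed $U$ for which, with probability at least $3/4$, the output $x$ has $|c_T|<T^{-1/2}$. In that case every point of $\X$ within distance $\rho_0$ of $x$ has $t_T\le1$ and satisfies \eqref{big}.

Suppose that $x$ were an $\eps$-solution. Since $\rho_0\ge4\eps/\Lmin$, Markov's inequality and \eqref{sol} would give
\[
\mathbb P\{g(\hat x)\ge4\eps D\}+\mathbb P\{\|x-\hat x\|>\rho_0\}\le\tfrac12 .
\]
But one of these two events occurs with probability at least $3/4$, a contradiction. \hfill$\square$

\end{document}
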